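# SUFFICIENCY OF THE INCIDENCE STATE WITHOUT CONJUGACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a persistent hypergraph, nodes join groups, take roles and leave. Anonymous (2027) proves that, for a family of such processes, a finite incidence state determines the Bayes prediction of all three events. The substantial step concerns roles with unknown kernels. It uses the likelihood of the stream, Dirichlet conjugacy and the mean of the Dirichlet law. We prove the full theorem without these three tools. Once the random numbers behind everything except the roles are fixed, only finitely many histories precede a query. The role probabilities are then explicit multiples of one integral, which cancels without being evaluated. The multiples come from the power rule of one-variable calculus. The same argument gives a finite state for a regime that the original theorem excludes.

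## 1 INTRODUCTION

A discussion thread outlives any single interaction in it. Its participants arrive at different times and in different roles, and what they do depends on whom they have met. Anonymous (2027), called *the source* below, models such groups by streams of incidence records. Its main theorem, Proposition 2 there, says that a predictor needs only a finite collection of node, hyperedge, pair and incidence statistics.

Most of that theorem can be read from the definition of the process. The exception is role prediction with unknown transition kernels, which raises two questions. The first is why the times and participants of past events reveal nothing further about the kernels, although they depend on earlier roles. The second is why the prediction is linear in the transition counts. The source answers the first by factorizing the likelihood of a marked point process. It answers the second by identifying a Dirichlet posterior and quoting its mean.

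Both questions have more elementary answers (Table 1). With the other random numbers fixed, the times and participants are *functions* of the earlier roles. The probability of a history followed by role $b$ is then proportional to a monomial integral over the simplex. That integral is $\alpha+n_b$ times an integral independent of $b$, where $\alpha$ is the prior parameter and $n_b$ is the transition count.

Table 1: Ingredients of the role formula.

| Step | Conjugacy proof | This proof |
|---|---|---|
| Remove times and participants | Factorize a point-process likelihood | Fix their random numbers |
| Infer the kernel | Bayes' rule for densities and conjugacy | Not needed |
| Obtain the closed form | Dirichlet mean, usually from the gamma-function normalizer | $p\int_0^h t^{p-1}\,dt=h^p$ |

The source's proof is already brief because it quotes these tools. The simplification is that they are no longer needed, either as citations or as lemmas to prove. The join and leave parts are nearly immediate in both proofs, and we claim no gain for them.

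This note contributes the following.

- A self-contained proof of the sufficiency theorem, for all three tasks, both role regimes and every real $\alpha>0$ (Theorem 1).
- By the same argument, a finite state for unknown kernels combined with pair effects (Corollary 1).
- For completeness, the source's companion limits on first-hop and memory readouts, with its constructions merged into one (Theorem 2).

## 2 RELATED WORK

**Count states for event streams.** Exponential kernels give self-exciting processes a Markov state (Oakes, 1975). Relational event models express rates through statistics of past events (Butts, 2008; Boschi & Wit, 2026). Dirichlet-smoothed counts are competitive temporal link predictors (Qarkaxhija & Scholtes, 2026), and Souza et al. (2022) study the expressive limits of learned memories. The state, the process and the statements of Theorems 1 and 2 belong to the source.

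**Rules of succession.** The role formula is the classical rule of succession for one row of a Markov kernel. Its usual proof evaluates Dirichlet moments through gamma functions; Sabot & Tournier (2017, Section 2) give a concise account for Markov chains. The symmetry argument based on the table of Bayes (1763) avoids integration but covers only integer parameters. Closest to our approach, Diaconis & Ylvisaker (1979) obtain posterior means without a normalizer by integrating by parts. Applied here, their method needs a change to natural parameters and a check that boundary terms vanish. The Stein identity for the Dirichlet law also implies its mean (Gan et al., 2017, Lemma 3.1). Our Lemma 1 uses the integral over the solid simplex, which goes back to Dirichlet (1839). We do not claim the identity as new. Its use here is that comparing it across coordinates makes evaluation unnecessary.

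**Randomness drawn in advance.** Fixing random inputs ahead of time is a standard device for Markov chains (Billingsley, 1961) and bandits (Lattimore & Szepesvári, 2020). Competing clocks are a standard way to realize intensities (Gillespie, 1976). Transition counts underlie the theory of mixtures of Markov chains (Diaconis & Freedman, 1980), and products of linear forms like those in Corollary 1 arise for censored categorical data (Dickey et al., 1987). We borrow these ideas, but the proofs invoke no theorem from these works.

## 3 PERSISTENT PROCESSES AS SAMPLERS

**Records and tasks.** A record $(\tau,e,o,v,a)$ applies operation $o$ to node $v$ in hyperedge $e$ at time $\tau$, with attribute $a$. We write $v\in e$ for current membership. A query at time $\tau_k$ sees the σ-algebra $\mathcal F_k^+$ generated by the strictly earlier records, by $\tau_k$ and by a revealed part $O_k$.

- T-JOIN reveals that someone joins $e$ and asks for the joiner $v_k$.
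- T-ROLE also reveals the joiner and asks for its role $a_k$ in a finite set $\mathcal C$.
- T-LEAVE reveals that $e$ is edited and asks for the removal indicators $(y_v)_{v\in e}$.

We take $|\mathcal C|\ge2$, since role prediction is otherwise trivial.

**Incidence state.** For $\theta$ in a finite set of time constants, a *discounted count* has the form $\sum_{j:\tau_j<\tau}g_j\exp(-(\tau-\tau_j)/\theta)$, where $g_j$ is the contribution of record $j$. It is multiplied by $\exp(-\delta/\theta)$ over a gap of length $\delta$ and rises by $g_j$ at a record, so one pass maintains it. The state stores:

- for a node $v$: its discounted counts by attribute, its last attribute $c_v^{\rm last}$ and its transition counts $\mathbf A_v(c,b)$;
- for a hyperedge: its members and their attributes, its creation and last-change times, and its discounted counts;
- for a pair $v,u$: their co-membership count, its discounted versions $m_{v,u,\theta}$, their last contact time, and the attribute $c^{\rm last}_{v|u}$ of $v$ in their last shared hyperedge;
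- for an incidence $(v,e)$: its tenure and attribute history.

**The process $\mathcal M$.** The parameters $\beta,\gamma,\omega$ are fixed. A non-member $v$ joins $e$ with intensity $\lambda_{v,e}=\exp(\beta^\top\phi_{v,e})$. The vector $\phi_{v,e}$ is formed from discounted counts of $v$, of $e$ and of the pairs $\{v,u\}$ with $u\in e$.

A ground process that does not use the role kernels schedules the edits. An edit removes members independently, $v$ with probability $\ell_{v,e}=\mathrm{sig}(\gamma^\top\psi_{v,e})$. Here sig is the logistic function, and $\psi_{v,e}$ is formed from the incidence terms of $(v,e)$ and its discounted pair counts with the other members.

A joiner with last attribute $c$ draws role $b$ with probability

$$\omega_{v,e}\,\pi_{v,e}(b)+(1-\omega_{v,e})\,K_v(c,b). \tag{1}$$

If $v$ has met some members $u$ of $e$, then $\omega_{v,e}=\omega$ and $\pi_{v,e}$ is the empirical law of $c^{\rm last}_{v|u}$ over those members. Otherwise both are zero. There are two regimes:

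- $\omega=0$, and the rows of the kernels $K=(K_v)$ are independent $\mathrm{Dirichlet}(\alpha\mathbf 1)$ vectors, with density proportional to $\prod_j x_j^{\alpha-1}$ on the simplex;
- $\omega>0$, and $K$ is known.

**Sampling the stream.** As usual, an intensity is the hazard rate of a clock. Each step of the stream runs as follows.

1. Every eligible pair $(v,e)$ draws a fresh unit exponential. Its clock rings when the integral of $\lambda_{v,e}$ since the previous step reaches that value. The ground process proposes its next event, using the earlier steps and its own random numbers. The earliest event happens.
2. At an edit, fresh uniform variables decide who leaves.
3. At a join, fresh randomness draws the role from (1).

Let $W$ collect the random numbers of items 1 and 2 over all steps. It is independent of $K$ and of the randomness in item 3.

**Conventions.** Finitely many pairs are eligible at a time, and statements concern steps that occur. A join clock almost surely ties with no other event, and simultaneous ground events form one step. The ground process may also open a hyperedge whose founder has a prescribed attribute $c_0$, such as "asker". Openings are not queries. Initial and prescribed attributes index kernel rows, but $\mathbf A_v$ counts only transitions into drawn roles.

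## 4 WHAT THE STATE DETERMINES, AND WHAT READOUTS MISS

### 4.1 SUFFICIENCY FROM ONE INTEGRAL

**Theorem 1** (Sufficiency; Proposition 2 of the source)**.** *Under $\mathcal M$, the incidence state determines the Bayes predictive of each task.*

*(i) T-JOIN: $p(v_k=v\mid\mathcal F_k^+)\propto\lambda_{v,e}(\tau_k)$ over $v\notin e$. Each candidate is thus ranked by a function of the node, hyperedge and discounted pair states of its own incidence $(v,e)$.*

*(ii) T-ROLE: let $c=c_v^{\rm last}$. For $\omega=0$,*

$$p(a_k=b\mid\mathcal F_k^+)=\frac{\alpha+\mathbf A_v(c,b)}{|\mathcal C|\alpha+\sum_j\mathbf A_v(c,j)}. \tag{2}$$

*For $\omega>0$ the predictive is (1), which uses only $c$ and the pair-last attributes of $v$ with the current members.*

*(iii) T-LEAVE: the removal indicators have law $\prod_{v\in e}\ell_{v,e}^{\,y_v}(1-\ell_{v,e})^{1-y_v}$. Each factor uses only that member's incidence and pair terms.*

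Formula (2) rests on one identity. Define the simplex and the solid simplex by

$$\Delta=\Big\{x\in(0,\infty)^{\mathcal C}:\sum_jx_j=1\Big\},\qquad \Delta_<=\Big\{x\in(0,\infty)^{\mathcal C}:\sum_jx_j<1\Big\}.$$

Integrals over $\Delta$ use Lebesgue measure in all coordinates but one. The omitted coordinate does not matter, because changing it is an affine map of determinant $\pm1$.

**Lemma 1** (One integral for all roles)**.** *Let $f(x)=\prod_jx_j^{p_j-1}$ with all $p_j>0$. Then $0<\int_{\Delta_<}f<\infty$, and for every $b$,*

$$\int_\Delta x_b\,f=p_b\int_{\Delta_<}f. \tag{3}$$

The identity follows by integrating the right side in $x_b$ first. With $W$ fixed and $p_j=\alpha+\mathbf A_v(c,j)$, the left side is proportional to the probability of the observed history followed by role $b$. This gives (2). Appendix A contains the complete proofs.

### 4.2 UNKNOWN KERNELS WITH PAIR EFFECTS

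The source excludes $0<\omega<1$ with unknown kernels, and remarks that the state then ceases to be finite-dimensional. Our argument does not rely on conjugacy, so it still applies once the counts are refined. Let $N_v(c,j,q)$ count the past transitions $c\to j$ of $v$ at which $\pi_{v,e}(j)$ equaled $q$.

**Corollary 1** (Refined counts suffice)**.** *Let $0\le\omega<1$, and let the kernel rows be independent with arbitrary known priors. The Bayes predictive of T-ROLE is (1) with $K_v(c,b)$ replaced by*

$$\frac{\mathbb E[X_bP(X)]}{\mathbb E[P(X)]},\qquad P(x)=\prod_{j,q}\big(\omega q+(1-\omega)x_j\big)^{N_v(c,j,q)},$$

*where $X$ has the prior law of $K_v(c,\cdot)$. If hyperedges have at most $D$ members, each row needs at most $|\mathcal C|(D^2+1)$ counters.*

A finite state therefore exists whenever the node set is finite. Unlike for $\omega=0$, our bound on the counters per row grows with the hyperedge size.

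### 4.3 READOUTS OF THE STAR EXPANSION

The star expansion is the bipartite temporal graph of nodes and hyperedges. At a query $(v,e)$, a *first-hop readout* sees the time-stamped, attributed neighborhoods of $v$ and $e$, without node-identity features.

A *memory readout* sees only the memories of $v$, of $e$, of the members of $e$, and of at most $L$ past hyperedges of $v$ chosen without reference to those members. Each memory has $d$ coordinates of $\nu$ bits. We keep the conventions underlying the source's count. Unused slots hold a fixed value. Opening a hyperedge affects only its own memory and its founder's, and both are computed from the founder's previous memory.

A readout is *exact* if it returns the predictive of Theorem 1 on every history.

**Theorem 2** (Pair terms; Proposition 3 of the source)**.** *The role predictive depends on the pair-last attributes if $\omega>0$. The join ranking depends on the discounted pair counts if some pair coefficient is nonzero.*

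*(i) In either case, no first-hop readout is exact for that task.*

*(ii) If $\omega>0$ and $n>(L+2)d\nu/\log_2|\mathcal C|$, every memory readout errs on some history in which $n$ nodes have each met the same $n$ others.*

*(iii) The incidence state admits an exact readout.*

The proof (Appendix A) applies the source's two ideas, exchanging partners and counting bits, to a single family of histories.

## 5 CONCLUSION

Fixing the randomness outside the roles turns the probability of a history into a finite product. Grouping equal factors shows that counts suffice, for any independent priors on the rows. For Dirichlet priors, the power rule then gives the closed form. Sufficiency of the incidence state thus needs no stream likelihood, posterior distribution or gamma function.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been formally verified.

## REFERENCES

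Anonymous. Learning on dynamic hypergraphs from incidence streams. Submitted to the *International Conference on Learning Representations*, 2027.

Thomas Bayes. An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society*, 53:370–418, 1763.

Patrick Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 32(1):12–40, 1961.

Martina Boschi and Ernst C. Wit. Introduction to relational event modelling. arXiv:2604.07063, 2026.

Carter T. Butts. A relational event framework for social action. *Sociological Methodology*, 38(1):155–200, 2008.

Persi Diaconis and David Freedman. De Finetti's theorem for Markov chains. *Annals of Probability*, 8(1):115–130, 1980.

Persi Diaconis and Donald Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7(2):269–281, 1979.

James M. Dickey, Jhy-Ming Jiang, and Joseph B. Kadane. Bayesian methods for censored categorical data. *Journal of the American Statistical Association*, 82(399):773–781, 1987.

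P. G. Lejeune Dirichlet. Sur une nouvelle méthode pour la détermination des intégrales multiples. *Journal de Mathématiques Pures et Appliquées*, 4:164–168, 1839.

H. L. Gan, Adrian Röllin, and Nathan Ross. Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Advances in Applied Probability*, 49(3), 2017. arXiv:1602.07010.

Daniel T. Gillespie. A general method for numerically simulating the stochastic time evolution of coupled chemical reactions. *Journal of Computational Physics*, 22(4):403–434, 1976.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

David Oakes. The Markovian self-exciting process. *Journal of Applied Probability*, 12(1):69–77, 1975.

Lisi Qarkaxhija and Ingo Scholtes. Do temporal link predictors need learned memory? A smoothed-count baseline with a handful of parameters. arXiv:2609.35364, 2026.

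Christophe Sabot and Laurent Tournier. Random walks in Dirichlet environment: An overview. *Annales de la Faculté des Sciences de Toulouse*, 26(2), 2017. arXiv:1601.08219.

Amauri H. Souza, Diego Mesquita, Samuel Kaski, and Vikas Garg. Provably expressive temporal graph networks. In *Advances in Neural Information Processing Systems*, volume 35, pp. 32257–32269, 2022.

## A PROOFS

**Lemma 1.** Fix the coordinates $x_j$ with $j\ne b$, and put $h=1-\sum_{j\ne b}x_j>0$. The coordinate $x_b$ ranges over $(0,h)$ in $\Delta_<$ and equals $h$ on $\Delta$. Multiply

$$h^{p_b}=p_b\int_0^h t^{p_b-1}\,dt$$

by $\prod_{j\ne b}x_j^{p_j-1}$ and integrate over the fixed coordinates. The integrands are nonnegative, so this gives (3). Since $\Delta_<$ is a nonempty open subset of the unit cube, $0<\int_{\Delta_<}f\le\prod_j1/p_j$. ∎

**Theorem 1.** In each part we condition on information that includes $\mathcal F_k^+$ and all earlier steps. The resulting law depends only on the state, $\tau_k$ and $O_k$, so by the tower property it is also the law given $\mathcal F_k^+$. For the same reason, it does not matter whether queries are numbered by steps or by records, or whether edits that remove nobody are observed.

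(i) Condition on the earlier steps and on the proposal of the ground process. The density for the clock of $(v,e)$ to win at time $t$ is $\lambda_{v,e}(t)S(t)$, where $S(t)$ is the probability that no event precedes $t$. The factor $S(t)$ is common to all $v$ and cancels on conditioning on a join into $e$ at $t$. By definition, $\lambda_{v,e}$ is a function of the stated entries.

(iii) The uniforms that decide the removals are independent of the earlier steps and of the time and place of the edit. Conditioning on these therefore preserves the product law.

(ii) For known $K$, the claim is the sampling rule (1). Let $\omega=0$ and fix $W$, which leaves the law of $K$ unchanged. The roles drawn in the first $k-1$ steps now determine those steps, and also everything in step $k$ except its role. There are finitely many such lists of roles. Take one, $s$, that has positive probability and makes step $k$ a join. It determines the joiner $v$, its last attribute $c$ and the counts $n_j=\mathbf A_v(c,j)$.

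Write $X=K_v(c,\cdot)$. Given $K$, the probability of $s$ is the product of the kernel entries it uses:

$$\Pr(s\mid W,K)=R\prod_jX_j^{n_j}.$$

Here $R$ is a fixed product of entries of other rows, so it is independent of $X$. Drawing $b$ next contributes one more factor $X_b$. Average over $K$ and apply Lemma 1 with $p_j=\alpha+n_j$:

$$\Pr(s,\,a_k=b\mid W)=\mathbb E[R]\;\mathbb E\Big[X_b\prod_jX_j^{n_j}\Big]\;\propto\;\int_\Delta x_b\prod_jx_j^{\alpha+n_j-1}\;\propto\;\alpha+n_b.$$

The omitted factors are positive and do not depend on $b$. Dividing by the sum over $b$ gives (2). ∎

**Corollary 1.** Fix $W$ and $s$ as above. They determine every past value of $\omega_{v,e}$ and $\pi_{v,e}$. A past transition $c\to j$ of $v$ with value $q$ contributes $\omega q+(1-\omega)X_j$ to $\Pr(s\mid W,K)$ if $v$ had met a member. Otherwise $q=0$, and it contributes the same expression divided by $1-\omega$. Hence $\Pr(s\mid W,K)=R\,P(X)$ with $R$ independent of $X$.

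Multiply by (1), average over $K$, and divide by $\Pr(s\mid W)=\mathbb E[R]\,\mathbb E[P(X)]>0$. The result is the stated formula, and the tower property applies as before. Finally, $q$ is a fraction in $[0,1]$ with denominator at most $D$, so it takes at most $D^2+1$ values. ∎

**Theorem 2.** Order $\mathcal C$. For a matrix $Y\in\mathcal C^{n\times n}$, build a history on nodes $v_1,\dots,v_n,u_1,\dots,u_n$, with all times and hyperedge names fixed in advance. Sort each row of $Y$, breaking ties by index. If $Y_{ij}$ comes $l$-th in row $i$, then $u_j$ founds the hyperedge $e_{il}$ and $v_i$ joins it with role $Y_{ij}$. At the end, each $v_i$ founds a hyperedge of its own, so its last attribute is $c_0$.

Query $(i,j)$ continues this history by letting $u_j$ found a new hyperedge $e$, which $v_i$ joins. For $\omega>0$ the role predictive is

$$\omega\,\delta_{Y_{ij}}+(1-\omega)K_{v_i}(c_0,\cdot),$$

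which determines $Y_{ij}$. The inputs of an exact readout at the $n^2$ queries must therefore determine $Y$.

(i) First-hop inputs depend only on the sorted rows of $Y$. For roles $a<b$, they agree on

$$Y=\begin{pmatrix}a&b\\b&a\end{pmatrix}\quad\text{and}\quad Y'=\begin{pmatrix}b&a\\a&b\end{pmatrix},$$

while the pair-last attributes and the role predictives differ. This proves the claims about roles.

For joins, let $G(t)=\sum_\theta\beta_\theta\exp(-t/\theta)$, where the $\beta_\theta$ are the pair coefficients. Its slowest nonzero term dominates for large $t$, so $G$ is eventually nonzero and tends to zero. We can thus choose $t_1<t_2<\tau$ with $G(\tau-t_1)\ne G(\tau-t_2)$.

Give $v_1$ and $v_2$ the same schedule, with the joins into $e_{il}$ at time $t_l$, and let $u_1$ found $e$. The two candidates have equal node and hyperedge terms, so under $Y$,

$$\log\lambda_{v_1,e}(\tau)-\log\lambda_{v_2,e}(\tau)=G(\tau-t_1)-G(\tau-t_2).$$

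Under $Y'$ the sign is reversed. The pair counts therefore reverse the ranking while the first-hop inputs stay the same. By continuity, the reversal survives a small perturbation of the schedule, the same in both histories, that makes all record times distinct.

(ii) All $n^2$ inputs are determined by the memories of the $2n$ nodes and by the $nL$ selected hyperedge slots. These take at most $2^{n(L+2)d\nu}$ values. Under the stated bound, this is fewer than the $|\mathcal C|^{n^2}$ matrices, so the inputs cannot determine $Y$.

(iii) This is Theorem 1. ∎
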